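# Pricing and Placing Distributed Machine Learning Jobs on at Most $k$ Servers: Tight Bounds on Stranded Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*— A distributed machine learning (ML) job should occupy few servers and should never be moved. Pricing algorithms, however, usually treat a cluster as a single pool. We determine how much capacity is lost between these two views. Our cluster has $S$ unit servers of one divisible resource, runtimes are exponential and unknown until completion, and each job may use at most $k$ servers. Let $\alpha_k=1/(3\cdot2^{k-1}-1)$. For fixed $k$, Poisson arrivals, and bounded sizes of bounded density, every online policy leaves $\Omega(S^{\alpha_k})$ capacity idle. For sizes uniform on $[0,1)$, we give a placement algorithm that needs a reserve of only $\tilde O(S^{\alpha_k})$ over polynomially many events, with high probability. The optimal exponents are therefore $1/2, 1/5, 1/11, 1/23,\dots$, and $(1+o(1))\log_2\log_2 S$ servers per job are necessary and sufficient for polylogarithmic waste. The same reserve suffices for adversarial sizes in $[3/2,D]$, with $D$ fixed, if a job of size $x$ may use $k\lceil 2x\rceil$ servers. For uniform sizes and a known, nondegenerate, discrete distribution of unit values, $\tilde\Theta(S^{\alpha_k})$ is also the optimal rate of profit loss.**

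***Index Terms*— Machine learning, dynamic pricing, online placement, fragmentation.**

## I. Introduction

Training jobs in a shared cluster arrive and finish at unpredictable times, and each departure leaves holes on a few servers. A new job can be scattered over many holes, which increases its communication. It can instead be confined to a few holes, which leaves the others unsold.

Zhou, Zhang, Lui and Li [1] proposed to design pricing and placement together for such jobs. Their algorithm DPS learns a unit price and tests admission against the total free capacity. Their placement routine then tries to keep each job on few servers, without preemption. The regret analysis treats capacity as a pool, and no bound is given on the number of servers that a job receives. This raises the following question: *If no job may use more than $k$ servers and none may be moved, how much of a cluster can still be sold as if it were one pool?*

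With migration the question is trivial, since jobs of size at most one can be laid end to end with $k=2$ and no waste. Without migration, we show that the answer is governed by

$$\alpha_k=\frac1{3\cdot2^{k-1}-1}. \tag{1}$$

Each extra server per job more than halves the exponent of the waste. Throughout, there is one divisible resource and runtimes are exponential unless stated otherwise. Our contributions are as follows.

*First*, we prove that every online policy leaves $\Omega(S^{\alpha_k})$ capacity idle, for fixed $k$, Poisson arrivals, and bounded sizes of bounded density (Theorem 1). The policy may reject jobs according to their size, and completion rates may depend on placement within fixed bounds.

*Second*, we match this bound up to logarithmic factors for uniform sizes (Theorem 2). Our algorithm, span-limited placement (SLP), works beneath any pricing rule that keeps a reserve of $\tilde O(S^{\alpha_k})$ and does not bias the admitted sizes.

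*Third*, we remove the distributional assumption for jobs of size between $3/2$ and $D$, at the price of $k\lceil2x\rceil$ servers for a job of size $x$ (Theorem 3). Thus a constant number of servers per job permits utilization $1-o(1)$, even when an adversary chooses the sizes.

*Last*, we translate the bounds into profit, for uniform sizes and a known value distribution (Theorem 4). With smooth demand and binding capacity, the best loss rate is $\tilde\Theta(\sqrt S)$ for $k=1$ and $\tilde O(S^{1/3})$ for $k\ge2$. With nondegenerate discrete values it is $\tilde\Theta(S^{\alpha_k})$ for every fixed $k$.

Sec. II discusses earlier work. Sec. III gives the model and the lower bound, and Sec. IV presents SLP. Sec. V treats arbitrary sizes, Sec. VI treats profit, and Sec. VII concludes.

## II. Related Work

### A. Dynamic Pricing for Reusable Resources

Balseiro, Ma and Zhang [2] study a pool of $S$ identical units with unit demands. Among stock-dependent policies, the best loss against the fluid bound is $\tilde\Theta(S^{1/3})$ for smooth demand and polylogarithmic for nondegenerate discrete demand. Two prices suffice, as Kim and Randhawa [3] had observed for queues. We borrow their two-price rule. These models have no placement.

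### B. Packing With Departures

For finitely many unsplittable job types, Stolyar and Zhong [4] obtain a sublinear optimality gap in the number of active servers, and Hong, Xie and Wang [5] obtain a square-root gap. Coffman and Leighton [6] obtain square-root waste, up to logarithms, in stochastic storage allocation. The order of our bound for $k=1$ is therefore familiar. The new results concern $k\ge2$.

### C. Splitting Requests

Epstein and van Stee [7] pack splittable items that never depart. Coffman et al. [8] allow departures and unlimited splitting, and show that the mean number of fragments stays bounded over time. Bender et al. [9] determine the worst-case competitive ratio of memory allocation with $k$ fragments per request. It is $\Theta(\log_{k+1}M)$ for peak volume $M$. Farach-Colton et al. [10] use subset sums of random sizes to reach high utilization, but they move items. We know of no earlier result that gives the additive waste as a function of $k$ when items depart at random and cannot move.

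### D. Online Balancing

We steer each Haar coefficient of an empirical distribution by its sign. This idea is due to Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [11], and Bansal and Feldheim [12] use a related decomposition for load balancing. Our last level resembles Kanoria's hierarchical matching [13]. What is new here is the cascade of such controls over squaring scales, the cancellation of rounding errors within a server, and the matching lower bound.

## III. Problem Model

### A. System Model and Job Information

There are $S\ge4$ servers, each with one unit of a divisible resource. The cluster starts empty and operates during $[0,T]$. Jobs arrive as a Poisson process of rate $\lambda S$, each with a size $x$ and a private budget.

The provider posts a price or refuses the job. An admitted job is immediately divided into *pieces*, which are assigned to servers within their capacities and stay there until completion. The *span* of a job is the number of servers that it uses. The *load* $V(t)$ is the total size of the running jobs, and the *hole* of a server is its free capacity.

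Logarithms have base 2, $\operatorname{sgn}0=1$, and a tilde hides powers of $\log S$.

### B. Runtime of Jobs

Runtimes are independent and exponential with mean one, and are revealed only at completion. Hence, given the past, every running job is equally likely to be the next to finish.

Communication cost enters through the limit on the span. If a compact placement raises a job's completion rate to $\mu>1$, the provider can restore our assumption. With probability $1-1/\mu$, it holds the resources for a further exponential time of mean one.

### C. Stochastic Assumptions

An *event* is an admission or a completion. A pricing rule *keeps reserve $W$* if it admits jobs only when $V\le S-W$.

We say that *admitted sizes are uniform* if each admitted size is uniform on $[0,1)$ given the past. This holds if arriving sizes are uniform, each budget is the size times an independent *unit value*, and the posted unit price depends only on the past. The rule may learn, as DPS does.

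### D. Problem Formulation

We measure waste by

$$\bar F=\frac1T\int_0^T\mathbb E[S-V(t)]\,dt .$$

The following limit holds under weaker assumptions than those above.

*Theorem 1:* Let the arriving sizes be i.i.d. in $[0,D]$ with density at most $f_{\max}$. Let each running job complete at a rate in $[\mu_-,\mu_+]\subset(0,\infty)$, which may depend on its size, its placement and the past. There is $c>0$, depending only on $\lambda,D,f_{\max},\mu_\pm$, such that for all $k\ge 1$ and $T\ge S$, every online policy with span at most $k$ satisfies

$$\bar F\ge c\,k^{-4}S^{\alpha_k}-1 .$$

*Proof:* See Appendix A. □

## IV. Algorithm Design and Analysis

*Main Idea:* Spare capacity $b$ can hold about $b/\ell$ free slots with sizes spread over $[0,\ell)$. A demand of size below $\ell$ can then fill one slot exactly and leave a remainder of order $\ell^2/b$. After $k-1$ such steps, the remainder has order $\ell=b^{1-2^{k-1}}$.

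These last pieces occupy about $\ell S$ servers. We make their rounding errors cancel within each server, so that a server wastes only about $\ell^2/b$. Equating the total $\ell^3S/b$ with $b$ gives $b=S^{\alpha_k}$. The difficulty is to keep every slot size in stock, although the population of jobs fluctuates by $\sqrt S$.

### A. Algorithm Design

*1) Shards and parameters:* To cover Sec. V as well, we let a job consist of *shards* in $[0,1)$, which occupy some of $\nu$ *positions*. We assume that, given the past and given that a position is occupied, its shard is uniform on $[0,1)$. Different positions may be dependent. For uniform sizes, $\nu=1$ and the shard is the job. Each shard will be cut into at most $k$ pieces.

Fix $1\le k\le\log\log S$, a number $N$ of events, and a reserve $W\ge\nu$. Put $\bar V=S-W+\nu$ and $\sigma=\bar V-V\ge0$. Let $b$ be the least power of two with $b\ge S^{\alpha_k}$, and set

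$$\ell_i=b^{1-2^i},\qquad M_i=2b/\ell_{i-1},\qquad g_i=\ell_{i-1}/M_i=\ell_i/2 .$$

Then $4\le M_i\le M_k\le2S$, and

$$\ell_{i-1}M_i=2b,\qquad g_kS\le M_k/4 . \tag{2}$$

The last inequality is equivalent to $S\le b^{1/\alpha_k}$. Further let

$$m=\log M_k,\qquad \beta=\frac1{12m},\qquad L=C_0\log(SN),\qquad \Gamma=\frac{\nu L}{\beta},$$

where $C_0$ is a large absolute constant.

A shard of size $r_0$ passes through levels $1,\dots,k$. Level $i<k$ cuts off a piece and passes on a remainder $r_i\in[0,\ell_i)$. Level $k$ places $r_{k-1}$ whole.

Decisions depend on the signs of *counters*, which are sums over the shards of running jobs. The first counters are

$$Y_i=\sum(r_i-\ell_ir_0),\qquad 0\le i<k .$$

Put $\tau_0=0$ and $\tau_i=-\beta\operatorname{sgn}(Y_i)/(2M_{i+1})$ for $i\ge1$. We maintain the following property.

**(P)** Given the past, $r_i$ has density $(1-\tau_i)/\ell_i$ on the lower half of $[0,\ell_i)$ and density $(1+\tau_i)/\ell_i$ on the upper half.

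*2) Levels $i<k$:* Write $M=M_i$ and $g=g_i$. This level owns fixed slots of sizes $vg$, for *classes* $v=1,\dots,M-1$. With $U=\lfloor r_{i-1}/g\rfloor$, it chooses $v\in\{U,U-1\}$, fills a slot of class $v$, and passes on $r_i=r_{i-1}-vg$. Class $0$ needs no slot.

To choose $v$, take the dyadic blocks of $\{0,\dots,M-1\}$ with at least two elements, except $\{0,1\}$. Delete $0$ from each. A resulting block $I$ has left and right halves $I^-,I^+$ with $|I^+|/2\le|I^-|\le|I^+|$. Define

$$\psi_I=\mathbf 1_{I^-}-\frac{|I^-|}{|I^+|}\mathbf 1_{I^+},\qquad\text{so that}\qquad \|\psi_I\|^2=\frac{|I^-||I|}{|I^+|}\ge\frac{|I|}2 .$$

These $M-2$ functions and the constant function form an orthogonal basis on $\{1,\dots,M-1\}$. On this set, define

$$p(u)=1-\frac uM-\frac1{2(M-1)},\qquad X(u)=\sum\big(\mathbf 1\{v\ge u\}-2p(u)r_0\big),\qquad Z_I=\langle X,\psi_I\rangle,$$

$$\phi(u)=\frac{(1+\tau_i)M}{2(M-1)}+\beta\sum_I\operatorname{sgn}(Z_I)\psi_I(u). \tag{3}$$

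If $U=0$, take $v=0$. If $U=u\ge1$, take $v=u-1$ with probability $\phi(u)/(M\Pr[U=u])$, and $v=u$ otherwise. This is a valid probability, because $M\Pr[U=u]=1\pm\tau_{i-1}$, $|\tau_{i-1}|,|\tau_i|\le1/192$, and the second term of (3) has absolute value at most $1/12$.

Each $\psi_I$ sums to zero, so $\Pr[v=U-1]=(1+\tau_i)/2$. Also, $r_{i-1}-Ug$ is uniform on $[0,g)$ and independent of $(U,v)$. Thus (P) passes from level $i-1$ to level $i$. In particular, the signs of the $Z_I$ have no effect on the input law of the next level.

*3) Level $k$:* Write $\ell=\ell_{k-1}$, $M=M_k$, $g=g_k$ and $r=r_{k-1}$. For $0\le j<m$, the *nodes of tier $j$* are the dyadic subintervals $J$ of $[0,\ell)$ of width $w_j=2^jg$. Let $c_J$ be the center of $J$, and let $J_j(r)$ be the tier-$j$ node containing $r$.

Each node owns *compartments*. A compartment $K$ of $J$ is a fixed part of one server that may hold up to $q_K$ pieces with sizes in $J$. We say that it has $q_K$ slots, of which $f_K$ are free. Its pieces share its capacity. There is also a *pool* of servers without compartments, which we call tier $m$. The counters are

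$$E_K=\sum_{\text{pieces in }K}(r-c_J),\qquad Z_J=\sum\big(\mathbf 1\{r\in J,\ \text{tier}\le j\}-\kappa_jr_0\big),\qquad\kappa_j=\frac{2^{j+1}-1}M,$$

where $j$ is the tier of $J$.

Before each admission, every node designates $\nu$ distinct free slots, one for each position. Fix a position, and let $K$ be the compartment containing its designated slot in $J$. Put

$$\omega_J(r)=\beta\operatorname{sgn}(Z_J)+3(j+1)\beta\operatorname{sgn}(E_K)\operatorname{sgn}(r-c_J).$$

The tier of the piece is drawn according to

$$\Pr[\text{tier}>j\mid r]=2^{-j-1}\big(1+\omega_{J_j(r)}(r)\big),\qquad0\le j<m. \tag{4}$$

Equivalently, with $\omega_{J_{-1}(r)}=0$,

$$\Pr[\text{tier}=j\mid r]=2^{-j-1}\big(1+2\omega_{J_{j-1}(r)}(r)-\omega_{J_j(r)}(r)\big). \tag{5}$$

Since $|\omega_J|\le4m\beta=1/3$, the right side of (5) lies in $[0,2^{-j}]$.

> **Algorithm 1: Span-Limited Placement (SLP)**
>
> **Initialize:** divide the servers as in Appendix C.
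>
> **Upon** an admission:
> 1. Record the signs of all counters and designate the free slots.
> 2. For each shard and $i=1,\dots,k-1$, draw $v$ using (3) and fill a free slot of class $v$ at level $i$.
> 3. For each shard, draw a tier $j$ using (4). Put $r_{k-1}$ in its designated slot of $J_j(r_{k-1})$, or in the pool if $j=m$.
> 4. Add the job's contributions to the counters.
>
> **Upon** a completion: release the job's pieces and subtract its contributions.

### B. Theoretical Analysis

*Theorem 2:* There is an absolute constant $C$ with the following property. Let $1\le k\le\log\log S$, $N\ge1$, and

$$W=C\,k\,S^{\alpha_k}\log^3(SN).$$

Suppose that the pricing rule keeps reserve $W$ and that admitted sizes are uniform. With probability at least $1-1/(SN)$, SLP places every job admitted during the first $N$ events on at most $k$ servers.

The proof has three steps. The first bounds a single counter. The bound loosens as the cluster empties, which allows the load to vary arbitrarily.

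*Lemma 1:* Give each shard marks $z,\chi$ at admission, with $0\le\chi\le A$ and $-\chi\le z\le A$. Let $Z=\sum z$ and $H=\sum\chi$, and suppose that $H\le\bar H$ always. Suppose that for some $\epsilon\in(0,1]$, at every admission and for every position,

$$\operatorname{sgn}(Z)\,\mathbb Ez\le-\epsilon\,\mathbb E\chi, \tag{6}$$

given the past and given that the position is occupied. With probability at least $1-2Ne^{-L}$, after each of the first $N$ events,

$$|Z|\le17\nu AL/\epsilon+\tfrac\epsilon2(\bar H-H).$$

*Proof:* See Appendix B. □

Call a state *balanced* if all counters satisfy

$$|Y_i|\le136\Gamma b+\beta g_{i+1}\sigma/8, \tag{7a}$$

$$|Z_I|\le17\Gamma|I|^2+\beta|I|\sigma/(4M_i)\quad\text{at level }i, \tag{7b}$$

$$|Z_J|\le68\Gamma2^j+\beta\sigma/(4M_k)\quad\text{in tier }j, \tag{7c}$$

$$|E_K|\le136\Gamma w_j+\beta w_jf_K/16\quad\text{in tier }j. \tag{7d}$$

*Lemma 2:* There is a fixed layout on $\bar V+O(k\Gamma bm)$ servers, with at most $3S$ compartments per server, such that in every balanced state all pieces fit and every node has at least $\nu$ free slots.

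*Proof:* See Appendix C. □

*Lemma 3:* If this layout uses at most $S$ servers, then with probability at least $1-1/(SN)$ the state is balanced after each of the first $N$ events.

*Proof:* See Appendix D. □

*Proof of Theorem 2:* We have $k\Gamma bm=O(k\nu S^{\alpha_k}\log^3(SN))$. Hence the layout fits on $S$ servers when

$$W=Ck\nu S^{\alpha_k}\log^3(SN) \tag{8}$$

and $C$ is large. (If $W>S$, no job is admitted.) By Lemmas 2 and 3, every shard is placed in at most $k$ pieces. Take $\nu=1$. □

### C. Discussion

Let $N$ be polynomial in $S$, and let $S$ be large. Since $\alpha_k\le2^{-k}$, the span $k=\lceil\log\log S-\log\log\log S\rceil$ makes the reserve polylogarithmic. Conversely, by Theorem 1, polylogarithmic $\bar F$ forces $2^k=\Omega(\log S/\log\log S)$. Sec. VI shows that the reserve can be turned into an equally small $\bar F$. For uniform sizes, the least span that gives polylogarithmic waste is therefore

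$$\log\log S-\log\log\log S\pm O(1).$$

## V. Extension to Arbitrary Job Sizes

Budgets may be correlated with sizes, and prices may depend on sizes. The admitted sizes then follow no fixed law. We handle this by cutting each job into shards that look uniform. We use the following theorem of Wang and Wang [14].

*If a distribution supported on $[0,1]$ has a monotone density and its mean lies in $[1/n,1-1/n]$, then there are $n$ random variables with this distribution whose sum is constant.*

*Theorem 3:* Let $1\le k\le\log\log S$ and $\nu=\lceil2D\rceil$, and let the pricing rule keep the reserve (8). Let the admitted sizes be arbitrary numbers in $[3/2,D]$, possibly chosen by an adversary who sees the whole past. With probability at least $1-1/(SN)$, every job admitted during the first $N$ events is placed on at most $k\lceil2x\rceil$ servers, where $x$ is its size.

*Proof:* Let $n=\lfloor2x\rfloor\ge3$, and draw $n'\in\{n,n+1\}$ with mean $2x$. Then $x/n'\in[1/3,2/3]$. Hence

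$$r\mapsto1+(12x/n'-6)(r-1/2)$$

is a monotone probability density on $[0,1]$ with mean $x/n'\in[1/n',1-1/n']$. By [14], we can cut the job into $n'$ shards, each with this density.

The expected number of shards per unit length at $r$ is

$$\mathbb E\big[n'+(12x-6n')(r-1/2)\big]=2x,$$

which does not depend on $r$. Put the shards in uniformly random distinct positions. Given the past and $x$, an occupied position then holds a uniform shard. Now apply the proof of Theorem 2, counting $x$ as part of the past. □

For sizes bounded below by some $x_{\min}<3/2$, first divide each server into $\lceil3/(2x_{\min})\rceil$ equal virtual servers.

Theorem 1 applies to sizes uniform on $[3/2,D]$ when $D>3/2$. The exponent of the waste thus decays exponentially in the span for worst-case sizes too, although our two decay rates do not match there.

## VI. Profit Guarantees

Let sizes be uniform on $[0,1)$. Let unit values be i.i.d. in $[0,1]$, independent of sizes, with a known distribution. Profit is the total payment.

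Let $G(\xi)$ be the largest expected payment per unit of size from a random unit price that is accepted with probability $\xi$. The function $G$ is concave. Take $\lambda>2$ and $\xi^*=2/\lambda$, so that accepting with probability $\xi^*$ fills the cluster on average. Assume that $\rho=G'(\xi^*)$ exists and is positive, and that near $\xi^*$,

$$G(\xi)\ge G(\xi^*)+\rho(\xi-\xi^*)-C_G(\xi-\xi^*)^2 . \tag{9}$$

This holds when $G$ is twice continuously differentiable near $\xi^*$. It holds with $C_G=0$ in the *nondegenerate discrete* case, where there are finitely many unit values and $\xi^*$ is not a breakpoint of $G$.

The *loss rate* of a policy is the fluid profit rate $\lambda SG(\xi^*)/2$ minus its expected profit per unit time.

*Theorem 4:* Fix $\lambda$, $G$ and $d\ge1$. Let $S$ be large, $S\le T\le S^d$, and $1\le k\le\log\log S$.

1. Every online policy with span at most $k$, including one with size-dependent prices, has loss rate at least $\rho(ck^{-4}S^{\alpha_k}-2)$.
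2. SLP with a threshold rule that switches between two random unit prices has loss rate $\tilde O\big(S^{\alpha_k}+(C_GS)^{1/3}\big)$.

*Proof:* See Appendix E. □

For fixed $k$, this gives the following optimal loss rates.

| Span limit | $1$ | $2$ | $3$ | $k\ge 2$ |
|---|---|---|---|---|
| Nondegenerate discrete | $\tilde\Theta(S^{1/2})$ | $\tilde\Theta(S^{1/5})$ | $\tilde\Theta(S^{1/11})$ | $\tilde\Theta(S^{\alpha_k})$ |
| Smooth | $\tilde\Theta(S^{1/2})$ | $\tilde O(S^{1/3})$ | $\tilde O(S^{1/3})$ | $\tilde O(S^{1/3})$ |

With smooth demand, the $S^{1/3}$ rate known for a pool [2] is unattainable if jobs cannot be split. Two servers per job restore it. The proof also exhibits a policy with $\bar F=\tilde O(S^{\alpha_k})$, so the exponent in Theorem 1 is tight.

## VII. Conclusion

For uniform sizes and exponential runtimes, limiting each job to $k$ servers strands $\tilde\Theta(S^{\alpha_k})$ capacity. Up to a reserve of this size, pricing can ignore placement.

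The results are asymptotic, and we have not evaluated SLP experimentally. The lower bound needs finely divisible demands, so it does not cover a fixed finite set of sizes. General runtime laws, several coupled resources, and the exact exponent for adversarial sizes remain open.

## Appendix

### A. Proof of Theorem 1

Constants here depend on $\lambda,D,f_{\max},\mu_\pm$. We may assume $\bar F\le S/2$ and $k^2\le c_0S$ for a small constant $c_0$, since otherwise the claim is trivial. A *piece* now means the whole amount of a job on one server. A *rate* is an expected total over $[0,T]$ divided by $T$.

The number $n(t)$ of running jobs satisfies $\mathbb En(t)\le\lambda S/\mu_-$ and $n(t)\ge V(t)/D$. Admissions are at least as numerous as completions. So the admission rate $a$ is at least $a_0S$, where $a_0=\mu_-/(2D)$.

For a large constant $C_1$, put

$$F=C_1k(\bar F+1),\qquad\gamma=\frac1{C_1k^3},\qquad\epsilon_j=F(\gamma/F)^{2^j}.$$

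*Claim 1:* Let the holes total at most $F$, and let $0\le j\le k$. The set of numbers within $k\epsilon_j$ of a sum of at most $j$ holes has measure at most $6k^2\gamma$.

*Proof:* Order the summands as $h_1\ge\dots\ge h_j$, padding with zeros, and set $h_{j+1}=0$. Let $i\ge0$ be least with $h_{i+1}<\epsilon_i$. At most $F/\epsilon_s$ holes have size at least $\epsilon_s$. So the number of possibilities for $(h_1,\dots,h_i)$ is at most

$$\prod_{s=0}^{i-1}F/\epsilon_s=(F/\gamma)^{2^i-1}=\gamma/\epsilon_i .$$

Each possibility confines the number to an interval of length $(2k+j)\epsilon_i$. Sum over $i=0,\dots,j$. □

Write $\epsilon=\epsilon_k$ and $\zeta=\epsilon_{k-1}$, so that $\epsilon\le\zeta\le1$. Call an arrival *exceptional* if any of the following holds:

- the holes total more than $F$;
- its size is within $k\epsilon$ of a sum of at most $k$ holes;
- its size is within $k\zeta$ of a sum of at most $k-1$ holes.

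By Markov's inequality and Claim 1, exceptional arrivals have rate

$$a''\le\lambda S\big(\bar F/F+12k^2\gamma f_{\max}\big).$$

Choose $C_1$ so that $(k+1)a''\le a_0S/4$.

For $\eta\in\{\epsilon,\zeta\}$, define the potential

$$\Psi_\eta=\sum_{\text{holes }h}\min(h,\eta)+\sum_{\text{pieces }y}\min(y,\eta).$$

Placing a piece $y$ and leaving a hole $h$ raises $\Psi_\eta$ by

$$d_\eta(y,h)=\min(y,\eta)+\min(h,\eta)-\min(y+h,\eta).$$

Releasing $y$ on a server with hole $h$ lowers it by $d_\eta(y,h)$. We have $0\le d_\eta\le\min(y,h,\eta)$, and $d_\eta=\eta$ when $y,h\ge\eta$.

Moreover, $\Psi_\eta(T)-\Psi_\eta(0)\le\eta k\,n(T)$. Since $T\ge S$, the rate of increase of $\Psi_\eta$ exceeds its rate of decrease by at most $O(\eta k)$.

If a new piece has $\min(y,h)<\eta$, then $y$ is within $\eta$ of zero or of the hole that it entered. Hence every nonexceptional admission raises $\Psi_\epsilon$ by at least $\epsilon$. If it has a piece smaller than $\zeta$, it also raises $\Psi_\zeta$ by at least $\zeta$.

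Let $a'$ be the rate of admissions having a piece smaller than $\zeta$. For a piece $y$, let $h(y)$ be the current hole of its server. By Cauchy–Schwarz,

$$\sum_y\min(y,h(y))\le\sum_y\sqrt{y\,h(y)}\le\sqrt{k\,n(t)\,(S-V(t))},$$

because the pieces on a server total at most one. A second use of Cauchy–Schwarz shows that $\Psi_\zeta$ decreases at rate $O(\sqrt{kS\bar F})$. Therefore

$$a'\le a''+O\big(\sqrt{kS\bar F}/\zeta+k\big).$$

Now consider $\Psi_\epsilon$. Pieces smaller than $\zeta$ decrease it at rate at most $\epsilon ka'$. A server holds at most $1/\zeta$ other pieces, so these decrease it at rate at most $\mu_+\bar F/\zeta$. Therefore

$$a\le a''+ka'+\mu_+\bar F/(\epsilon\zeta)+O(k).$$

Combining the two inequalities gives

$$\tfrac34a_0S\le O\Big(k^{3/2}\sqrt{S\bar F}/\zeta+\bar F/(\epsilon\zeta)+k^2\Big).$$

As $k^2\le c_0S$ and $\epsilon\le\zeta$, it follows that $S=O(k^3\bar F/(\epsilon\zeta))$. Finally,

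$$\frac{\bar F}{\epsilon\zeta}\le\frac1F\Big(\frac F\gamma\Big)^{3\cdot2^{k-1}}=\frac1\gamma\Big(\frac F\gamma\Big)^{1/\alpha_k}.$$

Thus $C_1^2k^4(\bar F+1)=F/\gamma\ge(c'S/k^6)^{\alpha_k}$ for a constant $c'>0$. The factor $(c'/k^6)^{\alpha_k}$ is bounded below uniformly in $k$. □

### B. Proof of Lemma 1

Sum the marks over the shards of each job. The job marks satisfy (6), with $0\le\chi\le\nu A$ and $-\chi\le z\le\nu A$.

Fix $s\in\{\pm1\}$, and put $y=sz+\epsilon\chi/2$ and $\theta=\epsilon/(16\nu A)$. Then $|y|\le2\nu A$ and $|y|\le z+3\chi$. Hence $\theta|y|\le1$ and $\theta y^2\le\frac\epsilon8(z+3\chi)$. We use $e^u\le1+u+u^2$ for $|u|\le1$.

Suppose that $sZ>0$. At an admission, (6) gives

$$\mathbb Ee^{\theta y}-1\le\theta\Big[\big(1+\tfrac{s\epsilon}8\big)s\,\mathbb Ez+\tfrac78\epsilon\,\mathbb E\chi\Big]\le0 .$$

At a completion, the departing job is uniformly random, and

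$$\sum_{\text{running jobs}}(e^{-\theta y}-1)\le\theta\Big[-sZ-\tfrac\epsilon2H+\tfrac\epsilon8(Z+3H)\Big]\le0 .$$

Thus $\exp(\theta(sZ+\epsilon H/2))$ is a supermartingale while $sZ>0$.

Consider a run of states with $sZ>0$ that begins at a given event. At its start, $sZ\le\nu A$ and $H\le\bar H$. By the maximal inequality, $sZ+\epsilon H/2$ rises by more than $L/\theta$ during the run with probability at most $e^{-L}$. A union bound over two signs and $N$ starting events finishes the proof. □

### C. Proof of Lemma 2

At level $i$, a *block* of capacity means a part of a server of size $\ell_{i-1}$. Since $1/\ell_{i-1}$ is an integer, such blocks fill servers exactly, except for one server per level.

*1) Levels $i<k$.* Use the notation of Sec. IV-A2. Since $2\sum_up(u)=M-2$, we have $g\sum_uX(u)=Y_{i-1}-Y_i$. By (7a) and $b/g=M^2/2$, the mean $\bar X$ of $X$ satisfies

$$|\bar X|\le182\Gamma M+\beta\sigma/M .$$

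Moreover, $X=\bar X+\sum_IZ_I\psi_I/\|\psi_I\|^2$, and (7b) gives

$$|Z_I|/\|\psi_I\|^2\le34\Gamma|I|+\beta\sigma/(2M).$$

Set $p(M)=X(M)=\psi_I(M)=0$. The number of pieces of class $v$ is

$$\pi(v)V+X(v)-X(v+1),\qquad\text{where }\pi(v)=2\big(p(v)-p(v+1)\big).$$

Here $\pi(v)=2/M$ for $v\le M-2$, and $2/(3M)\le\pi(M-1)\le2/M$.

Let $d_I(v)=|\psi_I(v)-\psi_I(v+1)|$. Then $\sum_Id_I(v)\le2m$ and $\sum_vd_I(v)\le4$. In the resulting bound on $X(v)-X(v+1)$, the coefficient of $\sigma$ is at most $\beta(m+1)/M<\pi(v)$. So class $v$ has at most $\pi(v)\bar V+B(v)$ pieces, where

$$B(v)=34\Gamma\sum_I|I|\,d_I(v)+182\Gamma M\,\mathbf 1\{v=M-1\},\qquad\sum_vB(v)=O(\Gamma Mm).$$

Provide $\lfloor\pi(v)\bar V\rfloor$ regular slots and $\lceil B(v)\rceil+1$ extra slots of class $v$. Give each extra slot its own block. Pair regular slots of classes $v$ and $M-v$ into blocks, and group the leftover slots of class 1 by $M$. At most two of these blocks are not full.

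Since $g\sum_vv\,\pi(v)=\ell_{i-1}-\ell_i$, level $i$ uses

$$(\ell_{i-1}-\ell_i)\bar V+O(\Gamma bm) \tag{10}$$

servers.

*2) Tiers of level $k$.* Use the notation of Sec. IV-A3. Let $n_J$ be the number of pieces in the compartments of a tier-$j$ node $J$. Since $\kappa_j-2\kappa_{j-1}=1/M$, with $\kappa_{-1}=0$, we have

$$n_J=V/M+Z_J-\sum_{J'\text{ child of }J}Z_{J'} . \tag{11}$$

By (7c),

$$|n_J-V/M|\le136\Gamma2^j+\beta\sigma/M . \tag{12}$$

It therefore suffices to give $J$ at least $\bar V/M+136\Gamma2^j+\nu$ slots.

By (7d) and $c_J\ge w_j/2$, the volume in a compartment $K$ is

$$c_J(q_K-f_K)+E_K\le c_Jq_K+136\Gamma w_j .$$

So its *nominal size* $c_Jq_K$, plus a margin of $136\Gamma w_j$, is enough capacity. For a one-slot compartment, the right endpoint of $J$ is also enough.

Fix $j$, write $w=w_j$, and number the $R=M/2^j$ nodes from left to right. Put $q=1/\ell$ and $\Delta=\lceil408\Gamma\rceil$. Write

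$$Q=\lceil\bar V/(2M)\rceil=qn+n',\qquad0\le n'<q .$$

By (2), $n\le gS/2+1\le M$. We build the tier in four steps.

1. For each $a=1,\dots,R$, open $n$ servers of type $a$. Each has a $q$-slot compartment for node $a$ and another for node $R+1-a$. Their nominal sizes sum to one.
2. For each $a=0,\dots,R$, open $n'$ blocks. Each has one-slot compartments of capacities $aw$ and $(R-a)w$ for nodes $a$ and $R-a$, omitting index $0$. Every node now has $2Q$ slots. The capacity used is $R\ell Q+n'\ell\le2^{-j-1}\ell\bar V+O(b)$.
3. In a server of type $a>\Delta$, replace one slot of node $a$ by a one-slot compartment of node $a-\Delta$. In a server of type $a\le\Delta$, remove $\min(q,\lceil\Delta/R\rceil)$ slots from both compartments. Either operation empties the server or frees at least $\Delta w$. This pays for the margins of its at most three compartments.
4. Add one-slot compartments, each in its own block, until every node has at least $2Q+136\Gamma2^j+\nu$ slots.

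The replacements in step 3 cancel except at the first and last $\Delta$ nodes, so they create a total deficit of at most $\Delta n$. The removals total at most $4\Delta n$ slots. Hence step 4 adds $O(\Gamma M)$ blocks, of total capacity $O(\Gamma b)$. A server has at most $\max(3,2q)\le3S$ compartments. Altogether the tiers use

$$(\ell-g)\bar V+O(\Gamma bm) \tag{13}$$

servers.

We also need the total error in a tier. The tier has at most $R\bar V/M+O(\Gamma M)$ slots. By (12), at most $2R\sigma/M+O(\Gamma M)$ of them are free.

Apply (7d) to the at most $3Rn$ compartments in the servers of step 1, noting that $Rnw=n\ell\le2b$. The remaining $O(Rq+\Gamma M)$ compartments have one slot each, so $|E_K|\le w/2$ for them. We obtain

$$\sum_{K\text{ in tier }j}|E_K|\le\beta g\sigma/8+O(\Gamma b). \tag{14}$$

*3) The pool.* The volume in the pool is

$$P=\ell V+Y_{k-1}-\sum_Jc_Jn_J-\sum_KE_K .$$

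Since $\sum_Jc_J=(M-1)\ell$, equation (11) gives

$$\sum_Jc_Jn_J=(\ell-g)V+\sum_J(c_J-c_{J^\uparrow})Z_J .$$

Here $J^\uparrow$ is the parent of $J$, and $c_{J^\uparrow}=0$ in tier $m-1$. Within each tier, $\sum_J|c_J-c_{J^\uparrow}|\le\ell$. So (7a), (7c) and (14) yield

$$P\le gV+\Big(\frac\beta8+\frac{m\beta}4+\frac{m\beta}8\Big)g\sigma+O(\Gamma bm)\le\bar P,\qquad\text{where }\bar P=g\bar V+O(\Gamma bm).$$

If $\ell\le1/2$, use $\lceil\bar P/(1-\ell)\rceil+1$ servers and put each piece wherever it fits. A piece can fail to fit only if every server holds more than $1-\ell$, which is impossible.

If $\ell=1$, use two groups of $\lceil2\bar P\rceil+1$ servers, one for pieces larger than $1/2$ and one for the others. A failure would force every server of a group to hold more than $1/2$, which is again impossible.

In either case the pool uses at most $(1+3\ell)\bar P+4$ servers. This is $g\bar V+O(\Gamma bm)$, because $\ell g\bar V\le b$ by (2). Adding (13), and (10) for every $i<k$, gives $\bar V+O(k\Gamma bm)$ servers. □

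### D. Proof of Lemma 3

Run the algorithm as bookkeeping, ignoring capacities, and stop after the first event that produces an unbalanced state. By Lemma 2, the designated slots exist at every step up to and including that event. We verify (6) for each counter of the stopped process.

Note that $\mathbb Er_0=1/2$. When $\chi=\kappa r_0$ for a constant $\kappa$, we take $\bar H=\kappa\bar V$, so that $\bar H-H=\kappa\sigma$.

*Counter $Y_i$, $i\ge1$.* Take $z=r_i-\ell_ir_0$, $\chi=\ell_ir_0$ and $A=\ell_i$. By (P), $\mathbb Ez=\ell_i\tau_i/4$. Thus (6) holds with $\epsilon=\beta/(4M_{i+1})$, and Lemma 1 gives (7a). The counter $Y_0$ is identically zero.

*Counter $Z_I$ at level $i$.* Put

$$\Lambda(v)=\sum_{u=1}^v\psi_I(u)\in[0,|I|],\qquad\kappa=2\langle p,\psi_I\rangle=\frac{|I^-||I|}M\le\frac{|I|^2}{2M}.$$

Take $z=\Lambda(v)-\kappa r_0$, $\chi=\kappa r_0$ and $A=|I|$.

If $U$ were uniform, $\mathbb E\Lambda(U)$ would equal $\kappa/2$. Since $\Lambda\ge0$, property (P) gives $|\mathbb E\Lambda(U)-\kappa/2|\le|\tau_{i-1}|\kappa/2$. By orthogonality,

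$$\mathbb E\Lambda(v)=\mathbb E\Lambda(U)-\frac{\langle\phi,\psi_I\rangle}M=\mathbb E\Lambda(U)-\frac{\beta\kappa\operatorname{sgn}(Z_I)}{|I^+|}.$$

As $|\tau_{i-1}|\le\beta/(2M)$, condition (6) holds with $\epsilon=\beta/|I|$. This gives (7b).

*Counter $Z_J$ in tier $j$.* Take $z=\mathbf 1\{r\in J,\ \text{tier}\le j\}-\kappa_jr_0$, $\chi=\kappa_jr_0$ and $A=1$. The density of $r$ is constant on $J$, and $\operatorname{sgn}(r-c_J)$ averages to zero there. So (4) gives

$$\Pr[r\in J,\ \text{tier}\le j]=(1\pm\tau_{k-1})\,\frac{2^{j+1}-1-\beta\operatorname{sgn}(Z_J)}{2M}.$$

Hence $\operatorname{sgn}(Z_J)\mathbb Ez\le(-\beta+|\tau_{k-1}|M)/(2M)\le-\beta/(4M)$. Condition (6) holds with $\epsilon=\beta2^{-j-2}$, which gives (7c).

*Counter $E_K$ of a tier-$j$ node $J$.* Write $w=w_j$. Take $z=r-c_J$ and $\chi=w$ if the piece enters $K$, and $z=\chi=0$ otherwise. Then $A=w$ and $\bar H-H=wf_K$, with $\bar H=wq_K$.

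If the position's designated slot is not in $K$, condition (6) is trivial. Otherwise put $p_J=2^{-j-1}\Pr[r\in J]$. By (5), $\mathbb E\chi\le2p_Jw$, and $\mathbb Ez/p_J$ is the average over $r\in J$ of

$$(r-c_J)\big(1+2\omega_{J_{j-1}(r)}(r)-\omega_J(r)\big).$$

The term $1$ contributes nothing. The term $-\omega_J$ contributes $-3(j+1)\beta\operatorname{sgn}(E_K)\,w/4$. In $2\omega_{J_{j-1}(r)}$, the first summand contributes at most $2\beta w/4$ in absolute value, and the second at most $3j\beta w/4$. Therefore

$$\operatorname{sgn}(E_K)\,\mathbb Ez\le-p_J\beta w/4\le-(\beta/8)\,\mathbb E\chi .$$

Lemma 1 with $\epsilon=\beta/8$ gives (7d).

There are $O(S^2)$ counters. The total failure probability is $O(S^2Ne^{-L})$, which is at most $1/(SN)$ for large $C_0$. □

### E. Proof of Theorem 4

Let $\mathcal V$ be the total admitted size. Jobs complete at rate one, so

$$\mathbb E\mathcal V=\mathbb EV(T)+\int_0^T\mathbb EV(t)\,dt .$$

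*Part 1.* A job of size $x$ that is admitted with probability $\xi$ pays at most $xG(\xi)\le x\big(G(\xi^*)+\rho(\xi-\xi^*)\big)$ in expectation. Summing over arrivals, the loss rate is at least

$$\rho\,(S-\mathbb E\mathcal V/T)\ge\rho\,(\bar F-1).$$

Now apply Theorem 1.

*Part 2.* Take $W$ from Theorem 2 with $N=\lceil4\lambda ST\rceil$. Let $\eta_0$ be a small constant, and put

$$\eta=\min\big(\eta_0,(C_GS)^{-1/3}\big),\qquad\theta=\eta/8,\qquad h=\theta^{-1}\ln(S/\eta^2),\qquad V_0=S-W-h,$$

with $\eta=\eta_0$ if $C_G=0$. For large $S$ we have $V_0\ge S(1-\eta/2)$.

Post the best random unit price with acceptance probability $\xi^*(1+\eta)$ when $V<V_0$. Use acceptance probability $\xi^*(1-\eta)$ when $V_0\le V\le S-W$, and refuse jobs otherwise. First suppose that placement never fails, and let $\mathcal L$ be the generator of the resulting process.

For $x\in[0,1]$ we have $e^{\pm\theta x}-1\le x(\pm\theta+\theta^2)$. If $V\ge V_0$, then

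$$\frac{\mathcal Le^{\theta V}}{e^{\theta V}}\le S(1-\eta)(\theta+\theta^2)-V(\theta-\theta^2)\le-\frac{S\eta^2}{32}.$$

If $V<V_0$, then

$$\frac{\mathcal Le^{-\theta V}}{e^{-\theta V}}\le-S(1+\eta)(\theta-\theta^2)+S(\theta+\theta^2)\le-\frac{S\eta^2}{32}.$$

On the opposite sides of $V_0$, both ratios are at most $2S$. Hence both functions $\varphi=e^{\pm\theta(V-V_0)}$ satisfy

$$\mathcal L\varphi\le-(S\eta^2/32)\,\varphi+3S .$$

Initially $\varphi\le e^{\theta S}$, so $\mathbb E\varphi\le97/\eta^2$ for $t\ge4/\eta$. At these times, Markov's and Jensen's inequalities give

$$\Pr[V>S-W]\le97/S,\qquad\mathbb E[S-V]\le W+O(h).$$

Since $T\ge S$, we get $\bar F\le W+O(h)$. For constant $\eta$, this is $\tilde O(S^{\alpha_k})$. By (9), the loss rate is at most

$$\rho\bar F+O(C_GS\eta^2)+O\Big(\frac ST\int_0^T\Pr[V>S-W]\,dt\Big)=O\big(W+h+C_GS\eta^2\big),$$

which is the claimed bound.

Finally, let the provider refuse all jobs after a placement failure or after $N$ events. The profit lost in this way is at most the number $\mathcal A$ of arrivals, and there are at most $2\mathcal A$ events. By Theorem 2 and a Poisson tail bound, the expected extra loss is at most

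$$\frac N{SN}+\mathbb E\big[\mathcal A\,\mathbf 1\{\mathcal A>N/2\}\big]=O(1).$$

The same event changes $\bar F$ by $O(1)$. □

## References

[1] R. Zhou, X. Zhang, J. C. S. Lui, and Z. Li, "Dynamic pricing and placing for distributed machine learning jobs: An online learning approach," *IEEE J. Sel. Areas Commun.*, 2023, doi: 10.1109/JSAC.2023.3242707.

[2] S. R. Balseiro, W. Ma, and W. Zhang, "Dynamic pricing for reusable resources: The power of two prices," arXiv:2308.13822.

[3] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Oper. Res.*, vol. 66, no. 2, 2018.

[4] A. L. Stolyar and Y. Zhong, "A service system with packing constraints: Greedy randomized algorithm achieving sublinear in scale optimality gap," *Stochastic Syst.*, vol. 11, no. 2, 2021.

[5] Y. Hong, Q. Xie, and W. Wang, "Near-optimal stochastic bin-packing in large service systems with time-varying item sizes," arXiv:2209.04123.

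[6] E. G. Coffman, Jr. and F. T. Leighton, "A provably efficient algorithm for dynamic storage allocation," *J. Comput. Syst. Sci.*, vol. 38, no. 1, 1989.

[7] L. Epstein and R. van Stee, "Improved results for a memory allocation problem," arXiv:cs/0612100.

[8] E. Coffman, P. Robert, F. Simatos, S. Tarumi, and G. Zussman, "Channel fragmentation in dynamic spectrum access systems: A theoretical study," arXiv:1002.3084.

[9] M. A. Bender, A. Conway, M. Farach-Colton, H. Komlós, W. Kuszmaul, and N. Wein, "Tight bounds for memory allocation with and without request fragmentation," arXiv:2608.28462.

[10] M. Farach-Colton, W. Kuszmaul, N. Sheffield, and A. Westover, "A nearly quadratic improvement for memory reallocation," arXiv:2405.12152.

[11] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas, "The power of online thinning in reducing discrepancy," arXiv:1608.02895.

[12] N. Bansal and O. N. Feldheim, "The power of two choices in graphical allocation," in *Proc. ACM STOC*, 2022.

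[13] Y. Kanoria, "Dynamic spatial matching," arXiv:2105.07329.

[14] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, no. 10, 2011.
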